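\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A series of sample moments as the optimal test\\ of normality against stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider testing normality in $\R^p$ against stable laws of index $2-\theta$, all other parameters being unknown. We show that a single affine invariant test is locally best against all of them. Its statistic is a weighted average of the even sample moments, and its limiting null law is the Landau distribution. To reach power $1-b$ at level $a$ it needs asymptotically
$4(p\theta)^{-1}\log(1/\theta)\log\{(1-a)/b\}$ observations as $\theta\to0$, however small $b$ is, and no test needs fewer. We also find the second order term of its error probability. To this order it always improves on the classical outlier test, and it is minimax exactly when $n\theta=o(\log^2 n)$.
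\end{abstract}

\section{Introduction}

In 1935 E.\,S.\ Pearson predicted that, in large samples, small departures from normality would be detected most efficiently by the moment coefficients. Takemura, Matsui and Kuriki \cite{TMK} proved a version of this for fixed sample size: skewness and kurtosis are the locally best invariant (LBI) tests against many families. The stable family was their exception. There they obtained an LBI statistic in the form of a multiple integral, depending on the skewness parameter, and they interpreted it as a detector of outliers. The score has infinite variance, so the usual passage from local to asymptotic optimality is not available. This leaves the following question.
\begin{quote}
The test is best when the index tends to 2 with $n$ fixed, where its power hardly exceeds its level. Is it still best when $n$ is large enough for the departure to be detected? Is it any better than looking at the largest residual?
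\end{quote}
We answer both parts affirmatively, in every fixed dimension. We first evaluate the statistic, and it turns out to be made of moment coefficients after all. The kurtosis has weight $1/2$, the sixth moment $1/6$, the eighth $1/12$, and so on. The kurtosis alone has no asymptotic power at the sample sizes where the full series succeeds.

Earlier work near index 2 mostly concerns estimation. DuMouchel \cite{DuM} showed that under normality the maximum likelihood estimate of the index equals 2 with probability tending to one, and McCulloch \cite{McC} tabulated the likelihood ratio test by simulation. Nagaev and Shkol'nik \cite{NS} and Matsui \cite{Mat} found that the univariate Fisher information behaves as $1/\{4\theta\log(1/\theta)\}$. This suggests the order of the required sample size, but it does not determine the power, because the problem is not asymptotically normal.

In technique the closest work is on two-component mixtures with known components. Battey, McCullagh and Xiang \cite{BMX} study the null behavior of the likelihood when one component is normal and the other is heavy tailed. The attraction of such a score to a skewed stable law of index one is central there, and our Theorem \ref{th:null} is a studentized instance of it. Infinitely divisible limit experiments for sparse mixtures are treated in \cite{DJ}, and logarithmic error rates in \cite{LMV}. Our main results concern the power of one explicit test against the stable laws themselves, with location, scatter and spectral measure unknown.

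In Section \ref{sec:lbi} we derive the test, and in Section \ref{sec:null} its null distribution. Section \ref{sec:eff} establishes its efficiency. In Section \ref{sec:comp} we compare it with the kurtosis test, the outlier test and the minimax test. Proofs are collected in the appendices.

\section{Locally best invariant test against the stable family}
\label{sec:lbi}

Let $x_1,\dots,x_n$ be i.i.d.\ in $\R^p$. The null hypothesis is that their law is nonsingular normal. The alternative is that it is stable with index $\alpha=2-\theta$, $0<\theta\le1/2$. Stable laws are always assumed not to be concentrated on a hyperplane. The dimension $p$ and the level $a\in(0,1)$ are fixed throughout, and we write
\[
q=p/2,\qquad \eps=p\theta/4,\qquad (q)_j=q(q+1)\cdots(q+j-1).
\]

We first choose standard members of the family. Let $f_\theta$ be the density with characteristic function
\begin{equation}\label{eq:cf}
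\exp\Big\{-\frac{e^{\kappa\theta}}2\int|u't|^{2-\theta}
\Big(1+i\,{\rm sgn}(u't)\tan\frac{\pi\theta}2\Big)\nu(du)\Big\},
\qquad \int uu'\,\nu(du)=I .
\end{equation}
Here the spectral measure $\nu$ lives on the unit sphere, and $\kappa$ is a constant fixed in Lemma \ref{lem:exp}. Then $f_0=\phi$ is the density of $N(0,I)$. We write $P_\theta$ and $E_\theta$ for sampling from $f_\theta$.

Every stable law of index $\alpha$ is an affine image of some $f_\theta$, by an argument of Lewis \cite{Lew}. Indeed a linear map $A$ sends a spectral measure $\nu$ to the image of $|Au|^\alpha\nu(du)$ under $u\mapsto Au/|Au|$. If $A$ minimizes the total mass subject to $\det A=1$, the first order condition says that the new $\int uu'\nu(du)$ is a multiple of $I$.

Define
\[
g(x)=\sum_{j=2}^\infty\frac1{j(j-1)}\,\frac{(|x|^2/2)^j}{(q)_j}.
\]
Since $E_0(|x|^2/2)^j=(q)_j$, we have $E_0g=1$.

\begin{lemma}\label{lem:exp}
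Uniformly in $x$, $\nu$ and $0\le\theta\le1/2$,
\[
f_\theta(x)=\phi(x)\{1+\theta h(x)\}+O(\theta^2),
\]
where $h$ depends on $\nu$ and $h\phi$ is uniformly bounded. For a suitable $\kappa$, depending only on $p$, the average of $h$ over the orthogonal group is $\bar h=(p/4)(g-1)$ for every $\nu$.
\end{lemma}

Let $\bar x$ and $S$ be the sample mean and covariance matrix (with divisor $n$), and put
\[
z_i=S^{-1/2}(x_i-\bar x),\qquad \tilde m_{2j}=\frac1n\sum_{i=1}^n|z_i|^{2j}.
\]
Thus $\tilde m_4$ is the sample kurtosis, in Mardia's sense if $p>1$. Our statistic is
\begin{equation}\label{eq:T}
T_n=\sum_{j=2}^\infty\frac1{j(j-1)}\frac{\tilde m_{2j}}{E_0\tilde m_{2j}}
=\frac12\frac{\tilde m_4}{E_0\tilde m_4}+\frac16\frac{\tilde m_6}{E_0\tilde m_6}
+\frac1{12}\frac{\tilde m_8}{E_0\tilde m_8}+\cdots .
\end{equation}
Under normality $|z_i|^2/(n-1)$ has the beta distribution with parameters $q$ and $(n-1-p)/2$. Hence $T_n=n^{-1}\sum_ig_n(z_i)$, where
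\begin{equation}\label{eq:gn}
g_n(z)=\sum_{j=2}^\infty\frac1{j(j-1)}\frac{((n-1)/2)_j}{(q)_j}
\Big(\frac{|z|^2}{n-1}\Big)^j=E\,g(Bz)\ \ge\ g(z)
\end{equation}
and $(n-1)B^2\sim\chi^2_{n-1}$. The series converges for $|z|^2<n-1$, and $E_0T_n=1$.

\begin{theorem}\label{th:lbi}
Fix $n\ge p+3$. For every affine invariant test $\varphi$, uniformly in $\nu$ as $\theta\to0$,
\begin{equation}\label{eq:slope}
E_\theta\varphi=E_0\varphi+\frac{(n-1)p\,\theta}4\,E_0[\varphi\,(T_n-1)]+o(\theta).
\end{equation}
The size $a$ test rejecting for large $T_n$ is the unique locally best affine invariant test, simultaneously for all spectral measures.
\end{theorem}

We call this the LBI test. For $p=1$ it is the test of Theorem 2 of \cite{TMK} against the symmetric stable family. Affine invariance includes the change of sign, which is why the skewness parameter has disappeared. In higher dimensions the whole spectral measure disappears in the same way.

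\section{Null distribution}
\label{sec:null}

Let $\Lambda$ have the Landau distribution, that is, the totally skewed stable law of index one with $Ee^{-s\Lambda}=s^s$ for $s>0$. With $\gamma$ denoting Euler's constant, put
\[
d_n=\log n+(q-1)\log\log n-\log\Gamma(q)-q-\gamma .
\]

\begin{theorem}\label{th:null}
Under normality, $d_n^2(T_n-1)+d_n$ converges in distribution to $\Lambda$.
\end{theorem}

Thus $T_n$ has mean one but is typically close to $1-1/\log n$. The deficit is about the total weight in (\ref{eq:T}) of the terms with $j>\log n$. Since the normalization is logarithmic, critical values should in practice be simulated. The null law of $T_n$ involves no unknown parameter.

\section{Efficiency of the test}
\label{sec:eff}

For a stable law $F$, let $b_T(F)$ be the probability that the LBI test accepts normality. Let $b_{\min}(F)$ be the infimum of this probability over all level $a$ tests of normality, including non-invariant tests designed for this particular $F$. Put
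\[
\lambda=\frac{np\,\theta}{4\log(1/\theta)} .
\]

\begin{theorem}\label{th:eff}
Let $\theta\to0$ and $n\to\infty$ in any way such that $\lambda$ stays bounded away from zero. Then, uniformly over stable laws $F$ of index $2-\theta$,
\[
\log\frac{1-a}{b_T(F)}\ \sim\ \log\frac{1-a}{b_{\min}(F)}\ \sim\ \lambda .
\]
\end{theorem}

For bounded $\lambda$ the power is therefore $1-(1-a)e^{-\lambda}+o(1)$. No upper bound on $n$ is imposed, so the theorem covers the Pitman regime, the local Hodges--Lehmann regime and everything in between. Since a test may discard observations, $b_{\min}$ is nonincreasing in $n$, and we obtain the following.

\begin{corollary}
Fix $b_0<1-a$. As $\theta\to0$, the least sample size giving power $1-b$ against $F$ is
\[
(1+o(1))\,\frac{4\log(1/\theta)}{p\,\theta}\,\log\frac{1-a}b ,
\]
uniformly in $F$ and in $0<b\le b_0$, both for the LBI test and for the best test against $F$.
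\end{corollary}

\section{Comparison with other tests}
\label{sec:comp}

\subsection{The kurtosis and the largest residual}

The kurtosis test rejects for large $\tilde m_4$. The outlier test of Grubbs \cite{Gru} and Wilks \cite{Wil} rejects for large $\max_i|z_i|$, and we write $b_O(F)$ for its probability of acceptance. All tests are taken with exact size $a$. Neither of these two has the property in Theorem \ref{th:eff}.

\begin{proposition}\label{prop}
(i) If $\lambda$ is bounded in Theorem \ref{th:eff}, the power of the kurtosis test tends to $a$.

(ii) If $\theta=n^{-\rho}$ with $0<\rho<1$, then $\log\{1/b_O(F)\}\le(\rho+o(1))\lambda$.
\end{proposition}

\subsection{Second order comparison}

When $n\theta=O(\log^2n)$ the outlier test is efficient to first order, and a finer comparison is needed. Our benchmark is the minimax error $b_*$. This is the infimum, over all level $a$ tests, of the largest probability of acceptance under a stable law of index $2-\theta$.

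Let $\zeta_1>\zeta_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $u^{-2}du$. Put $\omega_0(u)=u$ and $\omega_\tau(u)=\tau^{-1}\log(1+\tau u)$ for $\tau>0$, and define
\begin{equation}\label{eq:Lam}
\Lambda_\tau=\gamma-1+\lim_{v\downarrow0}\Big\{\sum_{\zeta_k>v}\omega_\tau(\zeta_k)+\log v\Big\}.
\end{equation}
Then $\Lambda=\Lambda_0$ has the Landau distribution (Appendix \ref{app:landau}). Let $c_\tau$ be the upper $a$ point of $\Lambda_\tau$. For $\tau>0$ set
\begin{align*}
D_T(\tau)&=-1+\frac1\tau\log\frac{E[(c_0-\Lambda)^\tau\mid\Lambda\le c_0]}{\Gamma(1+\tau)},\\
D_*(\tau)&=\frac1\tau\log E[e^{\tau\Lambda_\tau}\mid\Lambda_\tau\le c_\tau].
\end{align*}
Also set $D_T(0)=D_*(0)=E[\Lambda\mid\Lambda\le c_0]$ and
\[
D_O=\gamma-1-\log\log\frac1{1-a}.
\]

\begin{theorem}\label{th:second}
Suppose that $\tau_n=np\theta/(4d_n^2)\to\tau\in[0,\infty)$ and that $\tau_n\log n$ stays bounded away from zero. Then, uniformly in $F$, each of $b_T(F)$, $b_O(F)$ and $b_*$ has the form
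\begin{equation}\label{eq:second}
(1-a)\exp\{-\tau_n(d_n-D+o(1))\},
\end{equation}
with $D=D_T(\tau)$, $D_O$ and $D_*(\tau)$ respectively. Moreover
\[
D_*(\tau)\le D_T(\tau)<D_O,
\]
and equality holds on the left if and only if $\tau=0$. The constant $D_*(\tau)$ is attained by the test based on $\sum_i\log\{1+\eps g_n(z_i)\}$.
\end{theorem}

In particular
\[
b_T(F)\sim e^{-\tau_n(d_n+1)}\,\frac{E(c_0-\Lambda)_+^{\tau}}{\Gamma(1+\tau)}\qquad(\tau>0),
\]
and the last factor is the fractional integral of order $\tau$ of the Landau distribution function.

Within the range of the theorem, the LBI test is minimax to second order exactly when $n\theta=o(\log^2n)$. This includes every case in which the limiting power lies strictly between $a$ and one. Unlike Theorem \ref{th:eff}, this is a statement about the worst spectral measure, and it does not exclude a better constant when $\nu$ is known.

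The proofs of Theorems \ref{th:null}--\ref{th:second} apply equally to $n^{-1}\sum_ig(z_i)$. They therefore justify the approximate LBI test proposed in \cite{TMK} in this non-regular case.

\appendix
\section{Proofs}

By an affine change of the data we may assume that the alternative is $f_\theta$. All estimates are uniform in $\nu$, and $C$, $c$ denote positive constants. Theorem \ref{th:second} is proved before Theorem \ref{th:eff}, which uses it.

\subsection{Proof of Lemma \ref{lem:exp} and tail estimates}

We have $\int|u't|^\alpha\nu(du)\ge|t|^{\alpha-2}\int(u't)^2\nu(du)=|t|^\alpha$. So the first two $\theta$-derivatives of (\ref{eq:cf}) are bounded by $C(1+|t|^5)\exp(-c|t|^{3/2})$, and Fourier inversion gives the first assertion.

Differentiate (\ref{eq:cf}) at $\theta=0$ and average over the orthogonal group. The odd part vanishes and $\nu$ has mass $p$. Hence $\bar h\phi$ is the inverse Fourier transform of
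\begin{equation}\label{eq:ft}
\tfrac12|t|^2(\log|t|+\kappa'-\kappa)e^{-|t|^2/2},
\end{equation}
where $\kappa'$ depends only on $p$. Expanding $\cos(t'x)$ and applying Kummer's transformation, we see that the inverse transform of $|t|^se^{-|t|^2/2}$ is
\[
\phi(x)\,E_0|x_1|^s\sum_{j\ge0}\frac{(-s/2)_j}{j!}\frac{(|x|^2/2)^j}{(q)_j}.
\]
For $j\ge2$ the factor $(-s/2)_j$ vanishes at $s=2$ and has derivative $(j-2)!/2$ there. So $\bar h$ is $(p/4)g$ plus a linear function of $|x|^2$. Changing $\kappa$ adds a multiple of $p-|x|^2$, and we choose $\kappa$ to make the linear function constant. Now $\bar h\phi$ is integrable, and its integral is zero by (\ref{eq:ft}). The constant is therefore $-p/4$. \qed

\medskip
We record three estimates for later use. Write $g(x)=G(Y)$, where $Y=|x|^2/2$ has the gamma distribution with shape $q$ under $P_0$. As $y\to\infty$,
\[
y^2G''(y)=\sum_{j\ge2}\frac{y^j}{(q)_j}
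=y^{1-q}e^y\int_0^ys^{q-1}e^{-s}ds-\frac yq=\Gamma(q)y^{1-q}e^y+O(y).
\]
Integrating twice gives
\begin{gather}
G(y)=\Gamma(q)y^{-q-1}e^y\Big\{1+\frac{2(q+1)}y+O(y^{-2})\Big\},\qquad G'(y)\sim G(y),\label{eq:G}\\
M(y):=E_0[g;\,Y>y]=\frac1y+\frac{q+1}{y^2}+O(y^{-3}).\label{eq:M}
\end{gather}
Integrating Lemma \ref{lem:exp} over the ball $\{Y\le y\}$ gives
\begin{equation}\label{eq:tail}
P_\theta(Y>y)=(1-\eps)P_0(Y>y)+\eps M(y)+O(\theta^2y^q).
\end{equation}

\subsection{Proof of Theorem \ref{th:lbi}}

Let $R=\log(1/\theta)$. By (\ref{eq:tail}), $P_\theta(|x|>R)=o(\theta)$. Hence $f_\theta=\phi(1+\theta h1_{\{|x|\le R\}})+o(\theta)$ in $L^1$, and the term containing $h$ has norm $O(\theta R^p)$. Expanding the product of $n$ densities, we get
\[
E_\theta\varphi=E_0\varphi+\theta\sum_iE_0[\varphi\,h(x_i);\,|x_i|\le R]+o(\theta).
\]
Both $\varphi$ and $P_0$ are orthogonally invariant, so $h$ may be replaced by $\bar h$. Since $\bar h$ is $P_0$-integrable, the truncation may then be dropped. It remains to compute $\sum_iE_0[\bar h(x_i)\mid z]$, where $z=(z_1,\dots,z_n)$.

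Put $r^2=1-1/n$ and $w_i=(x_i-\bar x)/r\sim N(0,I)$. As $\bar x$ is independent of the residuals, the conditional mean of $\bar h(x_i)$ given all the residuals depends only on $w_i$. Also $w_i-rx_i$ is independent of $x_i$, so (\ref{eq:ft}) yields
\[
E_0[\bar h(x_i)e^{it'w_i}]=\tfrac12r^2|t|^2(\log|t|+\log r+\kappa'-\kappa)e^{-|t|^2/2}.
\]
That is, $E_0[\bar h(x_i)\mid w_i]=r^2\bar h(w_i)+\frac12r^2(\log r)(p-|w_i|^2)$.

The Wishart matrix $nS$ is independent of $z$. So, given $z$, the variable $|w_i|^2=z_i'Sz_i/r^2$ is distributed as $B^2|z_i|^2$. Using $\sum_i|z_i|^2=np$ and (\ref{eq:gn}), we obtain
\[
\sum_iE_0[\bar h(x_i)\mid z]=\frac{(n-1)p}4(T_n-1).
\]
This proves (\ref{eq:slope}).

The last assertion follows from the Neyman--Pearson lemma once we know that $T_n$ has no atoms. Regard $T_n$ as a function of the column space of the centered data matrix. This space is uniform on the Grassmannian of $p$-planes in a space of dimension $n-1$. Each set $\{|z_i|^2=n-1\}$ consists of the planes containing a given vector, and so has codimension $n-1-p\ge2$. The complement of these sets is connected, and $T_n$ is real analytic on it. It is also unbounded there, because the coefficients in (\ref{eq:gn}) are of order $j^{(n-1-p)/2-2}\ge j^{-1}$. Its level sets therefore have measure zero. \qed

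\subsection{Proof of Theorem \ref{th:null}}

We prove two lemmas in the generality needed for Theorem \ref{th:second}. Put
\[
\xi_i=\frac{d_n^2}ng(x_i),\qquad
V_n(\sigma)=\sum_i\omega_\sigma(\xi_i)-d_n^2+d_n,\qquad \eta=n^{-1/4}.
\]
Let $0\le\sigma_n\le\sigma^*$ and $\sigma_n\to\sigma$. Let $W_n$ be any one of
\[
V_n(0),\qquad V_n(\sigma_n),\qquad \max_i\xi_i,
\]
and let $W$ be $\Lambda$, $\Lambda_\sigma$ or $\zeta_1$ accordingly. Let $\hat W_n$ be the invariant statistic obtained on replacing $\xi_i$ by $\hat\xi_i=d_n^2g_n(z_i)/n$. We call a quantity \emph{negligible} if it is $O(n^{-k})$ for every $k$.

\begin{lemma}\label{lem:oracle}
Under $P_0$ the following hold.

(i) The three statistics $W_n$ converge jointly in distribution to the corresponding $W$.

(ii) For fixed $\sigma\ge0$ and $v>0$, every exponential moment of $|\sum_i\omega_\sigma(\xi_i\wedge v)-d_n^2+d_n|$ is bounded in $n$.

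(iii) If $t_n$ converges, to a positive limit in the case of the maximum, then $P_0(|W_n-t_n|\le\eta)=O(n^{-1/10})$.
\end{lemma}

\begin{proof}
Fix $v>0$. By (\ref{eq:G}), $\xi_1=v$ corresponds to $Y=d_n+q+\gamma+\log v+o(1)$. Then (\ref{eq:G}) and (\ref{eq:M}) give
\begin{gather*}
nP_0(\xi_1>v)\to1/v,\qquad nE_0[\xi_1^2;\,\xi_1\le v]\to v,\\
nE_0[\xi_1;\,\xi_1\le v]-d_n^2+d_n\to\gamma-1+\log v .
\end{gather*}
By the first limit, the $\xi_i$ exceeding $v$ converge to the $\zeta_k$ exceeding $v$. The other $\xi_i$ contribute a sum with variance at most $v+o(1)$, and $0\le u-\omega_\sigma(u)\le\sigma u^2/2$. Letting $v\downarrow0$ proves (i).

In (ii) the summands are independent and uniformly bounded, and the shifted sum has bounded mean and variance. This bounds its exponential moments.

For the sums in (iii) we use the Kolmogorov--Rogozin inequality \cite{Pet}. It states that if an i.i.d.\ summand falls outside each interval of length $\eta$ with probability at least $\pi$, then the sum of $n$ of them falls in any such interval with probability at most $C(n\pi)^{-1/2}$. An interval of length $\eta$ misses $[0,\eta)$ or $(2\eta,\infty)$. Our summand lies in the first set with probability tending to one. It lies in the second with probability at least $P_0(\xi_1>4\eta)=n^{-3/4+o(1)}$. This gives the bound $n^{-1/8+o(1)}$. For the maximum, $G'\sim G$ gives $nP_0(|\xi_1-t_n|\le\eta)=O(\eta)$.
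\end{proof}

\begin{lemma}\label{lem:plug}
Let $0\le\theta=O(n^{-1}\log^2n)$ and fix $t$. Outside an event of negligible $P_\theta$-probability, $\min(W_n,\hat W_n)\le t$ implies $|W_n-\hat W_n|<\eta$.
\end{lemma}

\begin{proof}
By (\ref{eq:tail}), $P_\theta(|x|^2>\log n)\le n^{-1/2+o(1)}$. By Lemma \ref{lem:exp}, the first two moments of $x1_{\{|x|^2\le\log n\}}$ are within $n^{-1/2+o(1)}$ of $0$ and $I$. The inequalities of Chernoff and Hoeffding show that, outside an event of negligible probability,
\begin{itemize}
\item[(a)] at most $n^{3/5}$ observations have $|x_i|^2>\log n$;
\item[(b)] the sums of $x_i/n$ and $x_ix_i'/n$ over the other observations are within $n^{-2/5}$ of $0$ and $I$.
\end{itemize}
Assume (a) and (b). If $W_n\le t$, then $\omega_{\sigma^*}(\xi_i)\le d_n^2$ for all $i$, and so $\max|x_i|=O(\log n)$ by (\ref{eq:G}).

If $\hat W_n\le t$, then likewise $\max|z_i|=O(\log n)$, because $g_n\ge g$. Put $m=n^{-1}\sum|x_i|^2=|\bar x|^2+{\rm tr}\,S$. Since $x_i=\bar x+S^{1/2}z_i$, we have $|x_i|^2=O(m\log^2n)$. By (a) and (b),
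\[
m\le p+1+O(m\,n^{-2/5}\log^2n).
\]
So $m=O(1)$, and again $\max|x_i|=O(\log n)$.

In both cases (a) and (b) now give $|\bar x|+\|S-I\|=O(n^{-2/5}\log^2n)$. Hence $|z_i|^2=|x_i|^2+O(n^{-1/3})$. By (\ref{eq:G}) the function $\log(1+G)$ is Lipschitz. Also $E\exp(C|B^2-1|\log^2n)=1+O(n^{-1/3})$. So (\ref{eq:gn}) yields
\[
1+g_n(z_i)=\{1+g(x_i)\}\{1+O(n^{-1/3})\},
\]
that is, $\hat\xi_i-\xi_i=O(n^{-1/3})(\xi_i+d_n^2/n)$. Finally, for $\delta,\delta'\ge0$ we have $\omega_\sigma((1+\delta)u+\delta')\le(1+\delta)\omega_\sigma(u)+\delta'$. It follows that $|W_n-\hat W_n|=O(n^{-1/3}d_n^2)$.
\end{proof}

For $W_n=V_n(0)$ we have $\hat W_n=d_n^2(T_n-1)+d_n$. Theorem \ref{th:null} follows from Lemma \ref{lem:oracle}(i) and Lemma \ref{lem:plug} with $\theta=0$. \qed

\subsection{Proof of Theorem \ref{th:second}}

Take $\sigma_n=\tau_n$, and note that $\eps g(x_i)=\tau_n\xi_i$ and $n\eps=\tau_nd_n^2$. The three statistics $\hat W_n$ then define the LBI test, the test in the last sentence of the theorem, and the outlier test.

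\emph{The likelihood ratio.}
The norms $|x_i|$ have the same law under $f_\theta$ as under its orthogonal average $\bar f_\theta$. Since $g\phi$ is bounded, Lemma \ref{lem:exp} gives
\[
\bar f_\theta=\phi\,\frac{1+\eps g}{1+\eps}+O(\theta^2).
\]
The relative error is $O(\theta^2n^{1/2})$ where $|x|^2\le\log n$. It is $O(\theta(1+|x|)^{p+2})$ everywhere, by (\ref{eq:G}). Let $B_n$ be the event that (a) holds and $\max|x_i|\le\log^2n$. Adding up the relative errors, we find that on $B_n$
\begin{equation}\label{eq:LR}
\prod_i\frac{\bar f_\theta(x_i)}{\phi(x_i)}
=\exp\{\tau_n(V_n(\tau_n)-d_n)+O(n^{-1/3})\}.
\end{equation}
The probability $P_0(B_n^c)$ is negligible. So is $P_\theta(\{W_n\le t\}\setminus B_n)$ for fixed $t$, by the proof of Lemma \ref{lem:plug}.

\emph{The three tests.}
The critical value $t_n$ of $\hat W_n$ converges to the upper $a$ point $t_\infty$ of $W$. Put $A_n^\pm=\{W_n\le t_n\pm\eta\}\cap B_n$. By Lemma \ref{lem:plug}, the probability of acceptance lies between those of $A_n^-$ and $A_n^+$ up to negligible terms, under both $P_0$ and $P_\theta$. Hence $P_0(A_n^\pm)=1-a+O(n^{-1/10})$ by Lemma \ref{lem:oracle}(iii). These events depend only on the norms, and $n^{-1/10}=o(\tau_n)$. So (\ref{eq:LR}) gives
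\[
P_\theta(A_n^\pm)=(1-a)\,e^{-\tau_n(d_n+o(1))}\,E_0[e^{\tau_nV_n(\tau_n)}\mid A_n^\pm].
\]

Given $A_n^\pm$, the variable $V_n(\tau_n)$ converges in law to $\Lambda_\tau$ given $W\le t_\infty$. All its conditional exponential moments are bounded. For the lower tail, use $\omega_{\tau_n}(\xi_i)\ge\omega_{\sigma^*}(\xi_i\wedge1)$ and Lemma \ref{lem:oracle}(ii). For the upper tail, use $V_n(\tau_n)\le W_n\le t_n+\eta$ in the first two cases, and Lemma \ref{lem:oracle}(ii) with $\sigma=0$, $v>t_\infty$ in the third. We conclude that (\ref{eq:second}) holds with
\begin{equation}\label{eq:D}
D=\frac1\tau\log E[e^{\tau\Lambda_\tau}\mid W\le t_\infty]\quad(\tau>0),\qquad
D=E[\Lambda\mid W\le t_\infty]\quad(\tau=0).
\end{equation}
For $\tau=0$ this uses the expansion of the exponential to first order, with remainder $O(\tau_n^2)$. The negligible terms do not matter, because $e^{-\tau_nd_n}\ge n^{-C}$.

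\emph{The minimax error.}
The second of the three tests gives the upper bound for $b_*$. For the lower bound take $\nu$ uniform, so that $f_\theta=\bar f_\theta$. Any level $a$ test $\varphi$ satisfies $E_0[1-\varphi;B_n]\ge1-a-P_0(B_n^c)$. Choose $t_n'$ so that $P_0(V_n(\tau_n)\le t_n')$ equals the right-hand side. By (\ref{eq:LR}) and the Neyman--Pearson lemma,
\[
E_\theta(1-\varphi)\ge e^{-\tau_n(d_n+o(1))}E_0[e^{\tau_nV_n(\tau_n)};\,V_n(\tau_n)\le t_n'].
\]
By the preceding argument the right-hand side has the form (\ref{eq:second}) with $D=D_*(\tau)$.

The constants (\ref{eq:D}) are evaluated and compared in Appendix \ref{app:landau}, which completes the proof. \qed

\subsection{Proof of Theorem \ref{th:eff}}

Put $L=\log(1/\theta)$, so that $\lambda=n\eps/L$, and fix $0<\delta<1/2$.

\emph{A bound for all tests.}
We need two lower bounds. First, $0\le f_s\le\phi+sh\phi+Cs^2$ for $0\le s\le1/2$. Taking $s=\sqrt{\phi(x)}/2$ gives
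\begin{equation}\label{eq:hlow}
h\ge-C\phi^{-1/2}.
\end{equation}
Second, for small $\theta$,
\begin{equation}\label{eq:flow}
f_\theta(x)\ge\exp\{-C(1+|x|^3)\}.
\end{equation}
To see this, let $m=\lceil1+|x|^3\rceil$ and $v=m^{1/\alpha}x$, so that $|v|\le m$. By strict stability $f_\theta(x)=m^{p/\alpha}f_\theta^{*m}(v)$. In the convolution integral restrict the $k$th partial sum to the unit ball about $kv/m$, for $1\le k<m$. Every step then has length at most 3. On the ball of radius 3 we have $f_\theta\ge c$ by Lemma \ref{lem:exp}, and (\ref{eq:flow}) follows.

Let $u=f_\theta/\phi-1$. Define $\ell=\log(1+u)$ where $Y\le(1-\delta)L$, and $\ell=\min\{\log(1+u),0\}$ elsewhere. We consider three regions.
\begin{itemize}
\item On $Y\le(1-\delta)L$ we have $|u|\le C\theta/\phi=O(\theta^\delta)$. The integral of $u^2\phi$ is $O(\theta^{1+\delta}L^q)$. By (\ref{eq:tail}), the integral of $u\phi$ is $-(1+o(1))\eps/\{(1-\delta)L\}$.
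\item On $(1-\delta)L<Y\le3L/2$ we have $\theta\phi^{-1/2}=O(\theta^{1/4})$. Lemma \ref{lem:exp} and (\ref{eq:hlow}) give $|\ell|\le C\theta\phi^{-1/2}$. So the integral of $(|\ell|+\ell^2)\phi$ is $O(\theta^{5/4}L^q)$.
\item On $Y>3L/2$ the same integral is $O(\theta^{5/4})$, by (\ref{eq:flow}).
\end{itemize}
Therefore $nE_0\ell=-(1+o(1))\lambda/(1-\delta)$ and $nE_0\ell^2=o(\lambda)$.

Let $\varphi$ be a level $a$ test. Increasing it if necessary, assume $E_0\varphi=a$. The log likelihood ratio is at least $\sum_i\ell(x_i)$. Apply Jensen's inequality under the probability $(1-\varphi)dP_0/(1-a)$, and then the Cauchy--Schwarz inequality:
\[
\log\frac{E_\theta(1-\varphi)}{1-a}\ge nE_0\ell-\Big(\frac{nE_0\ell^2}{1-a}\Big)^{1/2}
=-\frac{(1+o(1))\lambda}{1-\delta}.
\]
As $\delta$ is arbitrary, $\log\{(1-a)/b_{\min}\}\le(1+o(1))\lambda$.

\emph{The LBI test.}
Passing to subsequences, we may assume that $\lambda$ is bounded or tends to infinity. If it is bounded, then $d_n\sim L$, $\tau_n\to0$ and $\tau_nd_n\sim\lambda$, so Theorem \ref{th:second} gives the result.

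Suppose that $\lambda\to\infty$. Since $E_0T_n=1$, the critical value of $T_n$ is at most $1/a$. Acceptance thus implies
\begin{equation}\label{eq:acc}
\sum_ig(z_i)\le n/a,
\end{equation}
and in particular $\tilde m_4\le C$.

We use this to control $\bar x$ and $S$. Consider any sequence of empirical distributions that converges weakly to $N(0,I)$ and has $\tilde m_4\le C$. Each standardized coordinate has fourth moment at most $C$. Its laws are therefore tight, and all their limits have variance one. By the convergence of types theorem, the means and variances of the coordinates are bounded. Hence so are their fourth moments, and $(\bar x,S)\to(0,I)$.

Consequently, for every neighborhood $U$ of $(0,I)$ there is a weak neighborhood of $N(0,I)$ on which (\ref{eq:acc}) forces $(\bar x,S)\in U$. It may be defined by finitely many bounded continuous functions. Since $f_\theta\to\phi$ in $L^1$, Hoeffding's inequality shows that the empirical distribution falls outside it with probability at most $Ce^{-cn}$. This may be ignored, because $\lambda=o(n)$.

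Let $N$ be the number of observations with $|x_i|^2/2>(1+2\delta)L$. If $U$ is small and $(\bar x,S)\in U$, each of them has $|z_i|^2/2>(1+\delta)L$, and so $g(z_i)\ge\theta^{-1-\delta/2}$. Then (\ref{eq:acc}) gives $N\le k:=n\theta^{1+\delta/2}/a=o(\lambda)$. But $N$ is binomial, with mean $\mu\sim\lambda/(1+2\delta)$ by (\ref{eq:tail}). For each $s>0$,
\[
P_\theta(N\le k)\le\exp\{sk-(1-e^{-s})\mu\}.
\]
Taking $s$ large and $\delta$ small, we obtain $\log(1/b_T)\ge(1-o(1))\lambda$. Since $b_{\min}\le b_T$, the theorem follows. \qed

\subsection{Proof of Proposition \ref{prop}}

(i) Here $n\theta=O(\log n)$. By (\ref{eq:tail}), $\max|x_i|\le\log n$ with probability tending to one. By Lemma \ref{lem:exp}, each moment of $x1_{\{|x|\le\log n\}}$ differs from the corresponding normal moment by $o(n^{-1/2})$. The central limit theorem and the delta method then show that $\sqrt n\{\tilde m_4-p(p+2)\}$ has the same limit $N(0,8p(p+2))$ as under normality.

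(ii) The critical value of $\max|z_i|^2/2$ is $(1+o(1))\log n$. Fix $0<\delta<1-\rho$, and let $A$ be the event that $\max|x_i|^2/2\le(1-\delta)\log n$. By (\ref{eq:tail}),
\[
-\log P_\theta(A)\sim\frac{n\eps}{(1-\delta)\log n}=\frac{\rho\lambda}{1-\delta}.
\]
Given $A$ the observations are i.i.d., and by Lemma \ref{lem:exp} their moments converge to the normal ones. So $(\bar x,S)\to(0,I)$ in conditional probability, and the test accepts with conditional probability tending to one. Now let $\delta\downarrow0$. \qed

\section{Details on the Landau distribution}
\label{app:landau}

The limit (\ref{eq:Lam}) is a compensated Poisson sum plus a constant. The part coming from points in $(v,1]$ has exponential moments of every order, bounded as $v\downarrow0$, and is independent of the rest. We also use the following fact \cite[Theorems 24.10 and 27.4]{Sato}. An infinitely divisible law whose L\'evy measure $\Pi$ has $\int_{|u|\le1}|u|\,\Pi(du)=\infty$ has no atoms and has support $\R$. In particular $c_\tau$ is uniquely defined.

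\emph{Evaluation of the constants.}
For $s>0$, the exponential formula for Poisson processes gives
\begin{align*}
\log E\prod_{\zeta_k>v}(1+\tau\zeta_k)e^{-s\zeta_k}
&=\int_v^\infty\{(1+\tau u)e^{-su}-1\}\frac{du}{u^2}\\
&=-s+(s-\tau)\{\gamma+\log(sv)\}+o(1)
\end{align*}
as $v\downarrow0$. Hence $Ee^{\tau\Lambda_\tau-s\Lambda}=e^{-\tau}s^{s-\tau}$. The case $\tau=0$ identifies the law of $\Lambda$. For $\tau>0$ it follows that
\[
E[e^{\tau\Lambda_\tau};\,\Lambda\le t]=e^{-\tau}\frac{E(t-\Lambda)_+^\tau}{\Gamma(1+\tau)},
\]
because both sides are continuous in $t$ and have two-sided Laplace transform $e^{-\tau}s^{s-\tau-1}$. So (\ref{eq:D}) equals $D_T(\tau)$ when $W=\Lambda$.

In the same way,
\[
E[e^{\tau\Lambda_\tau}\mid\zeta_1\le t]=e^{\tau(\gamma-1+\log t)},\qquad
E[\Lambda\mid\zeta_1\le t]=\gamma-1+\log t.
\]
Since $P(\zeta_1\le t)=e^{-1/t}$, (\ref{eq:D}) equals $D_O$ when $W=\zeta_1$.

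\emph{Comparison of the constants.}
Among events of probability $1-a$, the event $\{\Lambda_\tau\le c_\tau\}$ minimizes the conditional mean of a strictly increasing function of $\Lambda_\tau$, and it is the only minimizer up to null sets. Given $\zeta_1\le t$, the variable $\Lambda$ is unbounded above, since $[t/2,t]$ may contain any number of points. Hence $D_T(0)<D_O$.

Now let $\tau>0$. To prove $D_*(\tau)<D_T(\tau)$, it suffices to show that $P(\Lambda>c_0,\ \Lambda_\tau\le c_\tau)>0$. The variable $\Lambda-\sum_{\zeta_k>1}\zeta_k$ has support $\R$ and is independent of the points above 1. So for any $u>1$ the following event has positive probability: this variable lies in $(c_0-u,c_0-u+1)$, exactly one point exceeds 1, and that point lies in $[u,u+1]$. On this event $\Lambda>c_0$, while
\[
\Lambda_\tau\le c_0-u+1+\omega_\tau(u+1)<c_\tau
\]
if $u$ is large.

It remains to show that $D_T(\tau)\le D_T(0)$. Zolotarev's integral representation \cite[Section 2.2]{Zol} reads, in the present normalization,
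\[
P(\Lambda\le t)=\frac1\pi\int_0^\pi\exp\{-e^{K(u)-t}\}\,du,\qquad
K(u)=\log\frac u{\sin u}-u\cot u .
\]
The power series of $K+1$ has nonnegative coefficients, so $K$ is increasing and convex. For $U$ uniform on $(0,\pi)$, the distribution function of $K(U)$ is then concave where it is positive, and hence log-concave. The distribution function of $\Lambda$ is its convolution with the log-concave Gumbel density, so it too is log-concave.

Therefore $X=c_0-\Lambda$, conditioned on $\Lambda\le c_0$, is positive and has a log-concave survival function. For any such variable, $\{EX^\tau/\Gamma(1+\tau)\}^{1/\tau}$ is nonincreasing in $\tau>0$ \cite[Chapter 4]{BP}. So $D_T$ is nonincreasing on $(0,\infty)$. It is continuous at $0$ by (\ref{eq:D}) and dominated convergence. Thus $D_T(\tau)\le D_T(0)<D_O$ for every $\tau\ge0$.

\end{document}
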